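# A short convergence analysis of randomized methods for linear programming and optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Wang and Zhang proved that their random block coordinate descent (RBCD) methods for linear programming (LP) and discrete optimal transport (OT) converge almost surely, and linearly in expectation. We prove this by one short induction. The current point and the descent direction are split with the same coordinatewise weights, and subadditivity of the expected decrease joins the two halves. It follows that each iteration closes, on average, at least a fraction $v$ of the optimality gap, where $v$ is the smallest probability that the working set contains a given circuit of the constraint matrix. This improves the original constants, and it is the exact worst-case rate for every sampling distribution.

**Keywords.** Optimal transport · linear programming · random block coordinate descent · circuits

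## 1 Introduction

**Background and motivation.** Transport between two measures on $n$ points is an LP in $n^2$ variables. To avoid handling all of them at once, Xie, Wang and Zhang [8] repeatedly draw a small working set of variables at random and optimize over that set alone. Their main theorem says that these methods obey an *expected Gauss-Southwell-$q$ rule*: on average, an iteration closes at least a fixed fraction $v$ of the optimality gap. The gap then tends to zero almost surely, and its expectation decays at least as fast as $(1-v)^k$.

The proof in [8] writes the direction to an optimum as a sum of sparse null vectors with matching signs, called a conformal realization. It then bounds the number of terms, selects the best term, and estimates the probability that the working set covers it. For OT it also needs an induction on sign patterns of matrices and a count of the positions of a cycle inside a diagonal band. Our aim is a direct proof.

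**Theoretical contributions.** The theorem appears in [8] in three parts, one for each sampling rule. We prove all three under the same hypotheses and with better constants. In the table, $N$ is the number of variables, $r$ the rank of the constraint matrix, $l$ the batch size, $p\in[3,n]$ the band width, and $s$ the probability of drawing a band.

| Method | Place in [8] | $v$ in [8] | $v$ here |
|---|---|---|---|
| RBCD$_0$, any standard LP | Section 3 | $\dfrac{1}{\binom Nl(N-l+1)}$ | $\dfrac{\binom{l}{r+1}}{\binom{N}{r+1}}\ge\dfrac1{\binom Nl}$ |
| RBCD-DB, OT | Theorem 5 | $\dfrac{n(p-2)}{(n^2-3)(n!)^2}$ | $\dfrac1{(n!)^2}$ |
| RBCD-SDB, OT | Theorem 6 | $\dfrac{sn(p-2)}{(n^2-3)(n!)^2}$ | $\dfrac s{(n!)^2}$ |

The idea is to prove the rule at every nonnegative point, feasible or not. The point itself can then be split in two, and the desired inequality serves as its own induction hypothesis (Theorem 1). No decomposition theorem is invoked, no terms are counted, and no best term is selected. Only the supports of null vectors matter, so the sign-pattern argument disappears. Since no factor is lost in the induction, one position of a cycle in the band is enough. The only outside input is basic LP theory, used to see that the subproblems have solutions.

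**Previous research on (R)BCD.** Conformal realizations are due to Rockafellar [6], and Müller and Regensburger [3, Theorem 3] give a short proof that they exist. Selecting the best term is the argument of Tseng and Yun [7, Proposition 6.1], which [8] follows. It is also the usual analysis of greedy circuit augmentation [1].

The closest earlier analysis is that of Necoara and Patrascu [4] for composite convex problems; see also [5]. They average over all terms of a conformal realization, and the idea that averaging avoids paying for the number of terms is theirs. That route can be adapted to LP. It first needs the realization theorem, and then a second argument that groups the terms into feasible steps, one for each working set. Theorem 1 replaces both stages.

Our ingredients are classical. An LP value is subadditive in its right-hand side. Moving along a null direction until a coordinate vanishes is the familiar step from Carathéodory's theorem, and a two-piece splitting of a null vector occurs in [3, Proposition 5]. What is new, to our knowledge, is to split the point together with the direction and run the induction on the expected decrease, and to identify the exact constant.

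**Existing algorithms for OT.** A survey is given in [8]. More recently, Li and Yamashita [2] combined block coordinate descent with the network simplex method to obtain finite termination. They quote the rate of [8] and analyze a different method.

**Organization.** Section 2 recalls discrete OT. Section 3 proves the theorem for a standard LP, and Section 4 proves it for OT. The remaining material is not needed for the proof: Section 5 shows that Theorem 1 is sharp, and the appendix recovers the auxiliary structure theorems of [8].

*Notation.* We write $\mathcal N=\{1,\dots,N\}$ and $\operatorname{supp}(d)=\{i\mid d_i\ne0\}$. The coordinatewise product of two vectors is $\theta\circ x$, and $\mathbf 1$ is the vector of ones.

## 2 Optimal transport problems

Let $C\in\mathbb R^{n\times n}$ be a cost matrix, and let $\mu,\nu\in\mathbb R^n_+$ have the same total mass. The discrete OT problem is

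$$
\min\ \sum_{i,j}C_{ij}X_{ij}\quad\text{subject to}\quad X\mathbf 1=\mu,\quad X^T\mathbf 1=\nu,\quad X\ge0. \tag{1}
$$

Its $N=n^2$ variables are indexed by the cells $(i,j)$. We regard the cell $(i,j)$ as the edge $u_iw_j$ of the complete bipartite graph on row vertices $u_1,\dots,u_n$ and column vertices $w_1,\dots,w_n$. The null space of the constraint matrix consists of the matrices whose row and column sums all vanish.

## 3 Random block coordinate descent for standard LP

Let $A\in\mathbb R^{M\times N}$ have rank $r$, and assume that

$$
\min\ c^Tx\quad\text{subject to}\quad Ax=b,\quad x\ge0 \tag{2}
$$

has an optimal solution $x^*$. For any $x\ge0$, whether or not $Ax=b$, call $d$ a *step at $x$* if $Ad=0$ and $x+d\ge0$. For $\mathcal I\subseteq\mathcal N$, put

$$
q(x;\mathcal I)=\min\{c^Td\mid d\text{ is a step at }x,\ \operatorname{supp}(d)\subseteq\mathcal I\}. \tag{3}
$$

The minimum exists. Indeed, $d=0$ is allowed, and a dual solution $\pi$ of (2) gives $z=c-A^T\pi\ge0$ with $c^Td=z^Td\ge-z^Tx$.

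Zero is always a step, and a step at $x'$ plus a step at $x''$ is a step at $x'+x''$. Hence

$$
q(x;\mathcal I)\le0,\qquad q(x'+x'';\mathcal I)\le q(x';\mathcal I)+q(x'';\mathcal I). \tag{4}
$$

**Definition 1.** A *circuit* of $A$ is an inclusion-minimal set among the supports of nonzero vectors in $\operatorname{null}(A)$.

Equivalently, a circuit indexes a minimal dependent set of columns. It therefore has at most $r+1$ elements.

**Theorem 1.** *Let $v\in[0,1]$, and let $\mathcal I$ be a random subset of $\mathcal N$ with $\mathbb P(S\subseteq\mathcal I)\ge v$ for every circuit $S$. Then for every $x\ge0$,*

$$
\mathbb E[q(x;\mathcal I)]\le v\,q(x;\mathcal N).
$$

*Proof.* Write $Q(x)=\mathbb E[q(x;\mathcal I)]$. We show that $Q(x)\le v\,c^Td$ for every $x\ge0$ and every step $d$ at $x$, by induction on the size of $S=\operatorname{supp}(d)$.

Suppose that $S$ is empty or a circuit. With probability at least $v$, the step $d$ is allowed in (3). Since $q\le0$ always, $Q(x)\le v\min\{c^Td,0\}\le v\,c^Td$.

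Otherwise, some nonzero $h\in\operatorname{null}(A)$ has $\operatorname{supp}(h)\subsetneq S$. The ratios $h_i/d_i$, $i\in S$, include a zero and a nonzero value, so their minimum $\alpha$ is less than their maximum $\beta$. Define $\theta\in[0,1]^N$ by

$$
\theta_i=\frac{h_i/d_i-\alpha}{\beta-\alpha}\quad(i\in S),\qquad\theta_i=0\quad(i\notin S).
$$

The vectors

$$
d'=\theta\circ d=\frac{h-\alpha d}{\beta-\alpha},\qquad d''=(\mathbf 1-\theta)\circ d=d-d' \tag{5}
$$

lie in $\operatorname{null}(A)$. Both have smaller support than $d$, because $\theta$ takes the values $0$ and $1$ on $S$. Multiplying $x+d\ge0$ by $\theta$ and by $\mathbf 1-\theta$ shows that they are steps at $x'=\theta\circ x$ and $x''=(\mathbf 1-\theta)\circ x$, respectively. By (4) and the induction hypothesis,

$$
Q(x)\le Q(x')+Q(x'')\le v\,c^Td'+v\,c^Td''=v\,c^Td.\qquad\blacksquare
$$

**Expected Gauss-Southwell-$q$ rule.** The three methods differ only in the distribution used in Step 1 of the following scheme.

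> **Algorithm 1** (RBCD [8]). Start from a feasible point $x^0$ of (2). For $k=0,1,2,\dots$:
>
> **Step 1.** Draw $\mathcal I_k\subseteq\mathcal N$ from a fixed distribution, independently of the past.
>
> **Step 2.** Let $d^k$ be any minimizer in (3) for $x=x^k$ and $\mathcal I=\mathcal I_k$.
>
> **Step 3.** Set $x^{k+1}=x^k+d^k$.

Let $\mathcal F_k$ be the history before $\mathcal I_k$ is drawn, and let $\Delta_k=c^T(x^k-x^*)\ge0$ be the optimality gap.

**Corollary 1.** *Suppose that $\mathbb P(S\subseteq\mathcal I_k)\ge v$ for every circuit $S$, where $v\in(0,1]$. Then*

$$
\mathbb E[q(x^k;\mathcal I_k)\mid\mathcal F_k]\le v\,q(x^k;\mathcal N),\qquad
\mathbb E[\Delta_k]\le(1-v)^k\Delta_0,\qquad
\Delta_k\to0\ \text{ a.s.} \tag{6}
$$

*Proof.* The first claim, which is the expected Gauss-Southwell-$q$ rule, is Theorem 1 at $x^k$. Since $\Delta_{k+1}=\Delta_k+q(x^k;\mathcal I_k)$ and $q(x^k;\mathcal N)=-\Delta_k$, it gives $\mathbb E[\Delta_{k+1}]\le(1-v)\mathbb E[\Delta_k]$, and the second claim follows. Thus $\sum_k\Delta_k$ has finite expectation and is almost surely finite, which gives the third. $\blacksquare$

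**Vanilla random block coordinate descent.** The method RBCD$_0$ fixes $l$ with $r+1\le l\le N$ and draws $\mathcal I_k$ uniformly among the $l$-element subsets of $\mathcal N$.

**Theorem 2.** *RBCD$_0$ satisfies (6) with $v=\binom l{r+1}\big/\binom N{r+1}\ge1\big/\binom Nl$.*

*Proof.* Every circuit lies in a set of $r+1$ indices, and $\mathcal I_k$ contains a given such set with probability $v$. So Corollary 1 applies. At least one of the $\binom Nl$ equally likely working sets contains that set, so $v\ge1/\binom Nl$. $\blacksquare$

*Remark 1.* Theorem 1 does not require $Ax=b$. It therefore also supplies the rule, with this larger $v$, at the slightly infeasible iterates of the inexact method in [8, Theorem 2].

## 4 Random block coordinate descent and optimal transport

In this section $A$ is the constraint matrix of (1).

**Working set selection.** For $3\le p\le n$, the *diagonal band* of width $p$ is

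$$
\mathcal G=\{(i,j)\mid (i-j)\bmod n\in\{0,1,\dots,p-1\}\}.
$$

In RBCD-DB, $\mathcal I_k$ is the image of $\mathcal G$ under independent uniform permutations of the rows and of the columns. RBCD-SDB makes this choice with probability $s$, and otherwise takes the cells of a random $m\times m$ submatrix.

**Property of matrix $A$.** The next lemma combines the textbook description of the circuits of a transportation problem with a zigzag arrangement taken from the proof of [8, Theorem 5].

**Lemma 1.** *Every circuit $S$ of $A$ can be moved into $\mathcal G$ by permuting rows and columns.*

*Proof.* The set $S$ is the support of a nonzero matrix with zero row and column sums. So no vertex meets exactly one edge of $S$, and $S$ contains a cycle, of even length $2t$. Alternating signs $\pm1$ on this cycle form a null vector. By minimality, $S$ is the cycle.

Now consider the two disjoint paths $u_1w_2u_3\cdots$ and $w_1u_2w_3\cdots$, each stopped at index $t$. The edges $u_1w_1$ and $u_tw_t$ join them into a cycle of length $2t$, and a relabeling of rows and columns maps $S$ onto this cycle. Its cells satisfy $i-j\in\{-1,0,1\}$. After the cyclic row shift $i\mapsto i+1$, they satisfy $(i-j)\bmod n\in\{0,1,2\}$ and so lie in $\mathcal G$. $\blacksquare$

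**Theorem 3.** *For problem (1), RBCD-DB satisfies (6) with $v=1/(n!)^2$. For $s\in(0,1]$, RBCD-SDB satisfies (6) with $v=s/(n!)^2$.*

*Proof.* By Lemma 1, at least one of the $(n!)^2$ equally likely pairs of permutations makes the band contain a given circuit. RBCD-DB always draws a band, and RBCD-SDB does so with probability $s$. Apply Corollary 1. $\blacksquare$

Since $n(p-2)\le n^2-2n<n^2-3$, Theorem 3 implies Theorems 5 and 6 of [8]. (For $s=0$ the rule holds trivially with $v=0$, and convergence can fail [8, Appendix B].) This completes the proof of the main theorem.

**Accelerated random block coordinate descent.** The method ARBCD of [8] departs from the RBCD-SDB rule only at iterations $k$ for which a fixed integer $T$ divides $k+1$. No iteration increases the cost. Applying Theorem 1 at the other iterations gives

$$
\mathbb E[\Delta_k]\le\bigl(1-s/(n!)^2\bigr)^{k-\lfloor k/T\rfloor}\Delta_0 .
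$$

## 5 Sharpness of the rate

For every $A$ with a nonzero null space and every sampling distribution, $\min_S\mathbb P(S\subseteq\mathcal I_k)$, taken over circuits, is the largest $v$ for which (6) holds on all instances. This follows from Corollary 1 and the next result.

**Theorem 4.** *Let $S$ be a circuit and $\rho=\mathbb P(S\subseteq\mathcal I_k)$. There are $b$, $c$ and $x^0$ such that $\Delta_0>0$ and $\mathbb E[\Delta_k]=(1-\rho)^k\Delta_0$ for all $k$.*

*Proof.* Fix $j\in S$ and a null vector $g$ with support $S$ and $g_j=-1$. Put $x^0_i=|g_i|$ and $b=Ax^0$. Set $c_j=1$, and $c_i=0$ on the rest of $S$. For each $J\subsetneq S$ the columns indexed by $J$ are independent, so there is $\pi^J$ with $(A^T\pi^J)_i=c_i$ for $i\in J$. Off $S$, set $c_i=L$, where $L>0$ exceeds every entry of every $A^T\pi^J$.

We have $c\ge0$, and $x^0+g$ is feasible with cost $0$. So $\Delta_0=1$, and any working set containing $S$ leads from $x^0$ to an optimum.

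Suppose instead that $J=S\cap\mathcal I\ne S$. A step $d$ at $x^0$ supported in $\mathcal I$ is nonnegative off $S$, and

$$
c^Td=(c-A^T\pi^J)^Td=\sum_{i\in\mathcal I\setminus S}\bigl(L-(A^T\pi^J)_i\bigr)d_i .
$$

An optimal step is therefore supported in $J$, and is zero by independence. Thus the method stays at $x^0$ until it first draws a set containing $S$, and it is optimal from then on. $\blacksquare$

*Remark 2.* The value $1/(n!)^2$ in Theorem 3 is only a lower bound for the covering probability, but for fixed $p$ the factorials cannot be removed. There are $n!\,(n-1)!/2$ cycles of length $2n$. Each uses two cells in every row, so a band contains at most $\binom p2^n$ of them. Hence some circuit has $\rho\le2n\binom p2^n/(n!)^2$.

## 6 Conclusion

The convergence theorem of [8] follows from the subadditivity (4) and the splitting (5). For any sampling rule, they reduce the analysis to one number, the smallest probability of covering a circuit, and this number determines the worst-case rate. Explaining the much faster convergence in the experiments of [8] will therefore require assumptions on the costs, the marginals or the starting point.

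## Appendix A. Conformal realization and the deterministic rule

Theorems 1, 3 and 4 of [8] were not used above. For completeness we recover them from (5).

A vector $g$ is *conformal* to $d$ if $\operatorname{supp}(g)\subseteq\operatorname{supp}(d)$ and $g_id_i\ge0$ for all $i$. A nonzero null vector is *elementary* if no nonzero null vector of smaller support is conformal to it.

**Conformal realization ([8, Theorem 3]).** A null vector whose support is a circuit is elementary. Any other nonzero null vector $d$ is split by (5) into two nonzero null vectors that are conformal to $d$ and have smaller supports. So the elementary vectors are exactly those whose support is a circuit. By induction, every null vector is a sum of elementary vectors conformal to it.

Two null vectors on the same circuit are proportional, since otherwise a nonzero combination of them would have smaller support. For OT, the proof of Lemma 1 therefore shows that the elementary vectors are the nonzero multiples of alternating $\pm1$ cycles.

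**Gauss-Southwell-$q$ rule ([8, Theorems 1 and 4]).** Here the argument is that of [7]. Let $d$ attain $q(x;\mathcal N)$. If $d\neq0$, subtract the largest multiple of a conformal elementary vector that leaves the remainder conformal to $d$. This removes an index from the support, and we repeat it on the remainder.

Let $r+1\le l\le N$. After at most $N-l$ subtractions, the remainder has at most $l$ nonzero entries. So $d$ is a sum of at most $N-l+1$ conformal null vectors, each with at most $l$ nonzero entries. Each is a step at $x$, because its $i$th entry lies between $0$ and $d_i$. Since $c^Td\le0$, the cheapest term $\bar d$ satisfies

$$
q(x;\mathcal I)\le c^T\bar d\le\frac{q(x;\mathcal N)}{N-l+1}\qquad\text{for all }\mathcal I\supseteq\operatorname{supp}(\bar d).
$$

For OT with $d\ne0$, continue until the remainder vanishes. A nonzero remainder has at least four nonzero entries, so there are at most $n^2-3$ terms, all elementary. The same bound follows with denominator $n^2-3$.
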